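# On High Dimensional Post-Regularization Prediction Intervals under Unknown Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chao, Ning and Liu proved that a calibrated regularized estimator of the mean $\mathbf x^{*\top}\boldsymbol\beta^*$ in a sparse linear model is asymptotically normal when the covariates are i.i.d. sub-Gaussian and $s^*\log d=o(\sqrt n)$. We remove independence and identical distribution while keeping the same sparsity condition. Each covariate may be drawn by an unknown rule that depends on all earlier responses, and its conditional second moment matrix $\boldsymbol\Sigma_i$ need not converge. The original estimator can then miss its target by a polynomial number of standard errors. We give a new calibration whose studentized error is asymptotically standard normal for every fixed $\mathbf x^*$. Its precision is governed by the average of $(\mathbf x^{*\top}\boldsymbol\Sigma_i^{-1}\mathbf x^*)^{-1/2}$, which gives the classical efficient variance for i.i.d. data. A lower bound shows that this guarantee cannot be uniformly improved, even in its constant and even when the sampling rule is known.

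**Keyword:** Adaptive sampling, Asymptotic normality, Prediction, Lasso, Martingale, Minimax rate, Linear model

## 1 Introduction

A regularized estimator must be corrected for bias before it can be used for inference. For one coefficient, such corrections are due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Chao, Ning and Liu (CNL below) treated the mean $\mathbf x^{*\top}\boldsymbol\beta^*$ at a possibly dense covariate $\mathbf x^*$. Their Theorem 2.3 gives asymptotic normality for an $s^*$-sparse $\boldsymbol\beta^*\in\mathbb R^d$ when $s^*\log d=o(\sqrt n)$.

The problem has since been studied in depth. Athey et al. (2018) interpreted the correction as covariate balancing, and Cai et al. (2021) obtained a nondegenerate limit for every $\mathbf x^*$. Cai and Guo (2017) showed that the sparsity condition is essentially necessary when the design covariance is unknown. Bellec and Zhang (2022) relaxed it using information about that covariance, Voltarelli and Oliveira (2026) weakened the tail conditions, and Xie and Huang (2026) studied optimal testing for general $\mathbf x^*$. In all of this work, the covariates do not react to the responses.

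In bandit experiments, active learning and sequential trials they do react, often through a rule that the analyst does not know. We ask whether the theorem of CNL survives. Let $\boldsymbol\Sigma_i$ be the conditional expectation of $\boldsymbol X_i\boldsymbol X_i^\top$ given the past. This matrix is random, may change at every step, and is seen through a single observation, so it cannot be estimated.

We make two contributions. First, we construct an estimator $S_{\mathbf x}(\widehat{\boldsymbol\beta})$ and an observable scale $\widehat\gamma$ such that

$$
\frac{\sqrt n\,\widehat\gamma}{\widehat\sigma}\big(S_{\mathbf x}(\widehat{\boldsymbol\beta})-\mathbf x^{*\top}\boldsymbol\beta^*\big)\rightsquigarrow N(0,1),
\qquad
\widehat\gamma\ge\frac1n\sum_{i=1}^n(\mathbf x^{*\top}\boldsymbol\Sigma_i^{-1}\mathbf x^*)^{-1/2}-o_{\mathbb P}(1).
$$

The requirements on the sparsity and on the initial estimator $\widehat{\boldsymbol\beta}$ are those of CNL. Their independence, Gaussian and sub-Gaussian assumptions are replaced by moment conditions.

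Second, we determine the cost of adaptivity. Suppose that the average of the $\boldsymbol\Sigma_i$ is well conditioned, but that each summand above is only known to be at least $\gamma$. Then the minimax rate for one coefficient is

$$
\min\big\{(\gamma\sqrt n)^{-1},\ \sqrt{s^*\log d/n}\big\},
$$

whereas it is $n^{-1/2}$ for nonadaptive designs in the same class. When $\gamma\to0$ and the first term is of smaller order than the second, our test attains the exact power envelope.

Inference from adaptive data has its own literature. Least squares is asymptotically normal when the Gram matrix stabilizes (Lai and Wei, 1982). In low dimensions, Deshpande et al. (2018) and Khamaru et al. (2021) avoid stability by using predictable weights, which make the noise term a martingale. The closest work to ours is Deshpande et al. (2023), who apply this idea to the Lasso for stationary vector autoregressions and for batched sampling. Lin et al. (2023a) allow a high dimensional nuisance when the selection probabilities are known, and Duan et al. (2024) analyze particular bandit algorithms. Relative to these high dimensional results, our method has three advantages: (1) it needs no stationarity, batch structure or limiting covariance; (2) it uses no knowledge of the sampling rule; (3) it covers every fixed $\mathbf x^*$ and comes with a matching lower bound. To our knowledge, no earlier result combines these properties.

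Several ingredients are borrowed. Predictable weights come from Deshpande et al. (2018), and variance stabilization appears in Luedtke and van der Laan (2016) and Hadad et al. (2021). Our weights combine the approachability argument of Blackwell (1956), the multiplicative update of Cesa-Bianchi et al. (2007) and the virtual queue of Neely (2010). Lin et al. (2023b) showed, without sparsity, that adaptivity can inflate the squared error for one coefficient by a factor of order $d$. Section 3 develops this phenomenon for sparse models.

Section 2 presents the method and the main theorem, Section 3 gives the lower bounds, and Section 4 discusses limitations. All proofs are in the Appendices.

### 1.1 Notations

We write $\|\cdot\|_q$ for vector norms and $\|\cdot\|_0$ for the number of nonzero entries. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute entry. Let $\mathbf e_1$ be the first basis vector, $\operatorname{sgn}(0)=1$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The integer $s^*\ge1$ is an upper bound on $\|\boldsymbol\beta^*\|_0$. Limits are taken as $n,d\to\infty$. The whole model may change with $n$, except for the constants $\sigma,C_{\min}>0$ and $M,\kappa\ge1$.

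## 2 Prediction Intervals for Adaptively Sampled Linear Models

Let $(\boldsymbol X_i,Y_i)_{i\le n}$ be adapted to a filtration $(\mathcal F_i)_{i\ge0}$, with

$$
Y_i=\boldsymbol X_i^\top\boldsymbol\beta^*+\varepsilon_i. \tag{2.1}
$$

Fix $\mathbf x^*$ with $\|\mathbf x^*\|_2=1$, and put

$$
\boldsymbol\Sigma_i=\mathbb E(\boldsymbol X_i\boldsymbol X_i^\top\mid\mathcal F_{i-1}),\qquad
\bar{\boldsymbol\Sigma}=\frac1n\sum_{i=1}^n\boldsymbol\Sigma_i,\qquad
\widehat{\boldsymbol\Sigma}=\frac1n\sum_{i=1}^n\boldsymbol X_i\boldsymbol X_i^\top .
$$

**Assumption 2.1** (Errors). Given $\mathcal F_{i-1}$ and $\boldsymbol X_i$, the error $\varepsilon_i$ has mean $0$, variance $\sigma^2$ and fourth moment at most $\kappa\sigma^4$.

**Assumption 2.2** (Scale). Almost surely $(\boldsymbol\Sigma_i)_{jj}\le M^2$ for all $i,j$. Also $\max_j\widehat\Sigma_{jj}=\mathcal O_{\mathbb P}(1)$.

**Assumption 2.3** (Kurtosis). Almost surely $\mathbb E\{(\boldsymbol\theta^\top\boldsymbol X_i)^4\mid\mathcal F_{i-1}\}\le\kappa(\boldsymbol\theta^\top\boldsymbol\Sigma_i\boldsymbol\theta)^2$ for all $i$ and all $\boldsymbol\theta\in\mathbb R^d$.

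The hypotheses of Theorem 2.3 of CNL imply all three assumptions. We measure the information in step $i$ by

$$
\gamma_i=\min\Big\{M,\ \inf_{\boldsymbol\theta^\top\mathbf x^*=1}(\boldsymbol\theta^\top\boldsymbol\Sigma_i\boldsymbol\theta)^{1/2}\Big\},
\qquad \bar\gamma=\frac1n\sum_{i=1}^n\gamma_i .
$$

If $\boldsymbol\Sigma_i$ is invertible and $\lambda_{\max}(\boldsymbol\Sigma_i)\le M^2$, then $\gamma_i=(\mathbf x^{*\top}\boldsymbol\Sigma_i^{-1}\mathbf x^*)^{-1/2}$.

Given an initial estimator $\widehat{\boldsymbol\beta}$, which may use the whole sample, define

$$
S_{\mathbf x}(\widehat{\boldsymbol\beta})=\mathbf x^{*\top}\widehat{\boldsymbol\beta}+\frac1{n\widehat\gamma}\sum_{i=1}^nv_i(Y_i-\boldsymbol X_i^\top\widehat{\boldsymbol\beta}),
\qquad \widehat\gamma=\frac1n\sum_{i=1}^n\tau_i, \tag{2.2}
$$

where $v_i$ and $\tau_i$ are functions of $\boldsymbol X_1,\dots,\boldsymbol X_i$. With $\mathbf g_i=\tau_i\mathbf x^*-v_i\boldsymbol X_i$, substituting (2.1) gives

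$$
\sqrt n\,\widehat\gamma\big(S_{\mathbf x}(\widehat{\boldsymbol\beta})-\mathbf x^{*\top}\boldsymbol\beta^*\big)
=\underbrace{\frac1{\sqrt n}\sum_{i=1}^nv_i\varepsilon_i}_{N}
+\underbrace{\frac1{\sqrt n}\sum_{i=1}^n\mathbf g_i^\top(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)}_{\xi}. \tag{2.3}
$$

The weights have three tasks. We need $\sum_iv_i^2\approx n$, so that $N$ is normal. We need $\|\sum_i\mathbf g_i\|_\infty$ to be small, so that $\xi$ is negligible. We need $\widehat\gamma$ to be large, so that the interval is short.

Choose a tuning parameter $K\in[1,\sqrt n]$. Set $\eta=K^{-1}\sqrt{\log(2d)/n}$, and let $\psi(t)$ be the projection of $t$ onto $[-1/2,1/2]$. Start from $Q_0=0$ and $\omega_{1j}^+=\omega_{1j}^-=1$ for $j\le d$. At step $i$, compute the $\mathcal F_{i-1}$-measurable quantities

$$
\Omega_i=\sum_{j=1}^d(\omega_{ij}^++\omega_{ij}^-),\qquad
p_{ij}=\frac{\omega_{ij}^+-\omega_{ij}^-}{\Omega_i},\qquad b_i=\frac{Q_{i-1}}{\sqrt n}. \tag{2.4}
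$$

The vector $\mathbf p_i$ points toward the accumulated imbalance, and $b_i$ is the current price of variance. Next solve

$$
(u_i,\tau_i)\in\operatorname*{argmax}_{(u,\tau)\in[0,K]^2}\ \tau-b_iu^2,
\quad\text{subject to}\quad \tau\,\mathbf p_i^\top\mathbf x^*\le u\,|\mathbf p_i^\top\boldsymbol X_i|. \tag{2.5}
$$

This program has an explicit solution. If $\mathbf p_i^\top\mathbf x^*\le0$, put $r_i=\infty$ and take $(u_i,\tau_i)=(0,K)$. Otherwise put $r_i=|\mathbf p_i^\top\boldsymbol X_i|/\mathbf p_i^\top\mathbf x^*$ and take $u_i=\min\{K,K/r_i,r_i/(2b_i)\}$ and $\tau_i=u_ir_i$, with $u_i=0$ when $r_i=0$. Finally set

$$
\begin{gathered}
Q_i=(Q_{i-1}+u_i^2-1)_+,\qquad v_i=\operatorname{sgn}(\mathbf p_i^\top\boldsymbol X_i)\sqrt{1+Q_i-Q_{i-1}},\\
\omega_{i+1,j}^{\pm}=\omega_{ij}^{\pm}\{1\pm\psi(\eta g_{ij})\}.
\end{gathered} \tag{2.6}
$$

Since $\mathbf p_1=\mathbf 0$, we have $\tau_1=K$ and so $\widehat\gamma>0$. The whole recursion costs $\mathcal O(nd)$ operations.

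The first two tasks are accomplished for every sequence of covariates.

**Lemma 2.4.** Let $A_n=n^{-1}\sum_{i,j}|p_{ij}|X_{ij}^2$. For any $\boldsymbol X_1,\dots,\boldsymbol X_n$, we have $|v_i|\le K$, $b_i\le2K$, and

$$
n\le\sum_{i=1}^nv_i^2\le n+2K\sqrt n,\qquad
\Big\|\sum_{i=1}^n\mathbf g_i\Big\|_\infty\le K\big(5+2A_n+2\max_j\widehat\Sigma_{jj}\big)\sqrt{n\log(2d)}.
$$

Under Assumption 2.2, $\mathbb EA_n\le M^2$.

*Proof.* See Appendix A.1. □

For the third task, the recursion competes with an oracle that knows every $\boldsymbol\Sigma_i$.

**Lemma 2.5.** Under Assumptions 2.2 and 2.3, for each $t>0$, with probability at least $1-e^{-t^2/2}$,

$$
\widehat\gamma\ge\frac{K}{K+\kappa M}\,\bar\gamma-\frac{(2+t)K^2}{\sqrt n}.
$$

*Proof.* See Appendix A.2. □

These lemmas lead to our main theorem. Let $\widehat\sigma^2=n^{-1}\sum_i(Y_i-\boldsymbol X_i^\top\widehat{\boldsymbol\beta})^2$.

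**Theorem 2.6.** Let Assumptions 2.1 and 2.2 hold. Suppose that $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1=\mathcal O_{\mathbb P}(s^*\sqrt{\log d/n})$ and $Ks^*\log d=o(\sqrt n)$. Then $\widehat\sigma\to\sigma$ in probability, $\xi=\mathcal O_{\mathbb P}(Ks^*\log d/\sqrt n)$, and

$$
\frac{\sqrt n\,\widehat\gamma}{\widehat\sigma}\big(S_{\mathbf x}(\widehat{\boldsymbol\beta})-\mathbf x^{*\top}\boldsymbol\beta^*\big)\rightsquigarrow N(0,1). \tag{2.7}
$$

If Assumption 2.3 also holds, then

$$
\widehat\gamma\ge\frac{K}{K+\kappa M}\,\bar\gamma-\mathcal O_{\mathbb P}(K^2/\sqrt n). \tag{2.8}
$$

*Proof.* See Appendix A.3. □

For any constant $K$, the sparsity condition is exactly that of CNL. The standard error is then $\mathcal O_{\mathbb P}(n^{-1/2})$ whenever $\bar\gamma$ is bounded away from zero. Under the same sparsity condition one can also let $K\to\infty$ slowly enough, which gives $\widehat\gamma\ge\bar\gamma-o_{\mathbb P}(1)$.

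In the i.i.d. setting of CNL, this last choice yields $\widehat\gamma^{-2}\le\mathbf x^{*\top}\boldsymbol\Sigma^{-1}\mathbf x^*+o_{\mathbb P}(1)$, without their condition on $\|\boldsymbol\Sigma^{-1}\mathbf x^*\|_1$. Thus protection against adaptivity costs nothing relative to the classical variance. In that setting $N$ is also exactly normal given the design, as in their result.

The required rate for $\widehat{\boldsymbol\beta}$ is available under adaptive sampling.

**Corollary 2.7.** Let Assumption 2.1 hold, with $Ks^*\log d=o(\sqrt n)$. Suppose that $\exp(X_{ij}^2/M^2)$ and $\exp(\varepsilon_i^2/M^2)$ have conditional expectation at most $2$ given $\mathcal F_{i-1}$, and that $\mathbb P\{\lambda_{\min}(\bar{\boldsymbol\Sigma})\ge C_{\min}\}\to1$. Let $\widehat{\boldsymbol\beta}$ minimize

$$
\frac1{2n}\sum_{i=1}^n(Y_i-\boldsymbol X_i^\top\boldsymbol\beta)^2+\lambda\|\boldsymbol\beta\|_1,\qquad \lambda=C_0M^2\sqrt{\log d/n},
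$$

where $C_0$ is a sufficiently large absolute constant. Then Assumption 2.2 and (2.7) hold, and $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2=\mathcal O_{\mathbb P}(\sqrt{s^*\log d/n})$. Under Assumption 2.3, (2.8) holds as well.

*Proof.* See Appendix A.4. □

As an example, consider a contextual bandit with a fixed number $m$ of arms. In each round, $m$ independent feature vectors are drawn afresh from $N(0,\boldsymbol\Sigma)$, where the eigenvalues of $\boldsymbol\Sigma$ are bounded away from $0$ and $\infty$. An arbitrary algorithm selects one of them as $\boldsymbol X_i$. Then $|\boldsymbol\theta^\top\boldsymbol X_i|$ lies between the smallest and the largest of the $m$ candidate values. Hence $c_m\boldsymbol\Sigma\preceq\boldsymbol\Sigma_i\preceq m\boldsymbol\Sigma$, where $c_m>0$ is the expected minimum of $m$ independent $\chi^2_1$ variables. The same comparison gives the exponential moment bound, and Assumption 2.3 for $\kappa\ge3m/c_m^2$. We therefore obtain intervals of length $\mathcal O_{\mathbb P}(n^{-1/2})$ for every bandit algorithm, without knowing which one was used.

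By Theorem 2.6, $S_{\mathbf x}(\widehat{\boldsymbol\beta})\pm z_{\alpha/2}\widehat\sigma/(\sqrt n\,\widehat\gamma)$ covers the mean with probability tending to $1-\alpha$. Now let $Y^*=\mathbf x^{*\top}\boldsymbol\beta^*+\varepsilon^*$, where $\varepsilon^*\sim N(0,\sigma^2)$ is independent of the sample. If $\sqrt n\,\widehat\gamma\to\infty$ in probability, Slutsky's theorem shows that the prediction interval in Algorithm 1 covers $Y^*$ with probability tending to $1-\alpha$.

> **Algorithm 1** Intervals under adaptive sampling
>
> **Require:** The data in order of collection, $\mathbf x^*$, tuning parameters $\lambda$ and $K$, and a level $\alpha$.
>
> (i) Compute $\widehat{\boldsymbol\beta}$ and $\widehat\sigma$.
>
> (ii) For $i=1,\dots,n$, compute $v_i$ and $\tau_i$ from (2.4)–(2.6).
>
> (iii) Compute $\widehat\gamma$ and $S_{\mathbf x}(\widehat{\boldsymbol\beta})$ from (2.2).
>
> **return** The confidence interval $S_{\mathbf x}(\widehat{\boldsymbol\beta})\pm z_{\alpha/2}\widehat\sigma/(\sqrt n\,\widehat\gamma)$ and the prediction interval $S_{\mathbf x}(\widehat{\boldsymbol\beta})\pm z_{\alpha/2}\widehat\sigma\{1+1/(\sqrt n\,\widehat\gamma)\}$.

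We close the section with two variants. The first uses a known lower bound on $n^{-1}\sum_i\gamma_i^2$, a quantity that can exceed $\bar\gamma^2$. It stops at a prescribed information level, as in Lai and Siegmund (1983), and has a nonrandom limiting variance.

**Proposition 2.8.** Let all hypotheses of Theorem 2.6 hold, including Assumption 2.3, with $K$ constant. Suppose that $\mathbb P(n^{-1}\sum_i\gamma_i^2\ge I)\to1$ for a constant $I$, and fix $0<I_0<KI/(K+\kappa M^2)$. Keep the updates of $\omega^\pm_{ij}$ and $\mathbf p_i$, but use

$$
\tau_i=\min\Big\{r_i^2,\ K,\ nI_0-\sum_{l<i}\tau_l\Big\},\qquad v_i=\operatorname{sgn}(\mathbf p_i^\top\boldsymbol X_i)\sqrt{\tau_i}.
$$

Then $\sqrt n\,(S_{\mathbf x}(\widehat{\boldsymbol\beta})-\mathbf x^{*\top}\boldsymbol\beta^*)\rightsquigarrow N(0,\sigma^2/I_0)$.

The second variant addresses autoregressive designs, in which $\boldsymbol X_i$ is determined by the immediate past but not by the more distant past.

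**Proposition 2.9.** Fix an integer $L$ dividing $n$, and run step (ii) separately on each residue class of indices modulo $L$, with sample size $n/L$. Then Theorem 2.6 holds with $\mathcal F_{(i-L)_+}$ in place of $\mathcal F_{i-1}$ in the definition of $\boldsymbol\Sigma_i$ and in Assumption 2.3.

*Proof of both propositions.* See Appendix A.5. □

## 3 Limits of Inference for Adaptively Sampled Linear Models

In this section $\mathbf x^*=\mathbf e_1$, and each $\varepsilon_i$ is $N(0,1)$ and independent of $(\mathcal F_{i-1},\boldsymbol X_i)$. A *sampling rule* specifies the law of each $\boldsymbol X_i$ given $(\boldsymbol X_l,Y_l)_{l<i}$. It does not involve $\boldsymbol\beta^*$.

We first show that a new calibration is needed. The estimator of CNL is

$$
S^{\rm CNL}=\mathbf x^{*\top}\widehat{\boldsymbol\beta}-\frac1n\sum_{i=1}^n\widehat{\mathbf w}^\top\boldsymbol X_i(Y_i-\boldsymbol X_i^\top\widehat{\boldsymbol\beta}),
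$$

where $\widehat{\mathbf w}$ minimizes $\mathbf w^\top\widehat{\boldsymbol\Sigma}\mathbf w$ subject to $\|\mathbf x^*+\widehat{\boldsymbol\Sigma}\mathbf w\|_\infty\le\lambda'$. For $\mathbf x^*=\mathbf e_1$, this is also the calibration of Javanmard and Montanari (2014) and Cai et al. (2021).

**Proposition 3.1.** Let $n$ be even and $\lambda'=C'\sqrt{\log d/n}$ for a constant $C'\ge2$. Let $k<d$ satisfy $k\to\infty$ and $k\log d=o(n)$. There is a two-stage Gaussian sampling rule, with all eigenvalues of all $\boldsymbol\Sigma_i$ in $[1/2,3/2]$, such that for $\widehat{\boldsymbol\beta}=\boldsymbol\beta^*=\mathbf 0$,

$$
\widehat{\mathbf w}^\top\widehat{\boldsymbol\Sigma}\widehat{\mathbf w}=\frac{16}{15}+o_{\mathbb P}(1),
\qquad
\sqrt n\,S^{\rm CNL}=-\Big(\frac4{15}+o_{\mathbb P}(1)\Big)\sqrt{k/2}.
$$

*Proof.* See Appendix B.1. □

The error can thus be nearly $\sqrt{n/\log d}$ nominal standard errors, even with a perfect initial estimator. Corollary 2.7 gives valid root-$n$ intervals for the same design.

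One might still hope to replace $\bar\gamma$ by the pooled quantity $(\mathbf x^{*\top}\bar{\boldsymbol\Sigma}^{-1}\mathbf x^*)^{-1/2}$. The next theorem rules this out. For $\gamma\in(0,1]$, let $\mathcal D(\gamma)$ be the class of rules under which $\boldsymbol X_i$ is conditionally $N(0,\boldsymbol\Sigma_i)$ and, for every history,

$$
\lambda_{\max}(\boldsymbol\Sigma_i)\le3\ \text{ and }\ \gamma_i\ge\gamma\ \text{ for all } i,\qquad \lambda_{\min}(\bar{\boldsymbol\Sigma})\ge10^{-3}.
$$

Here we take $M=\kappa=3$. Let $\mathcal B(\delta)=\{\boldsymbol\beta:\|\boldsymbol\beta\|_0\le s^*,\ \beta_1=\delta\}$.

**Theorem 3.2.** Let $d\ge n$, $s^*\ge2$, $s^*\log d=o(\sqrt n)$ and $\alpha\in(0,1)$. Let $\gamma\in(0,1]$ and $\delta>0$ depend on $n$, with

$$
n\delta^2\to\infty,\qquad n\delta^2\le s^*\log d,\qquad \sqrt n\,\gamma\delta\to h\in[0,\infty).
$$

(a) There is a sequence of rules in $\mathcal D(\gamma)$ under which every sequence of tests $\phi_n$ with $\limsup_n\mathbb E_{\boldsymbol\beta=\mathbf 0}\phi_n\le\alpha$ satisfies

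$$
\limsup_n\inf_{\boldsymbol\beta\in\mathcal B(\delta)}\mathbb E_{\boldsymbol\beta}\phi_n\le\Phi(h-z_\alpha).
$$

The tests may depend on the rule.

(b) Use the Lasso of Corollary 2.7, with $K\to\infty$, $K\le n^{1/8}$ and $Ks^*\log d=o(\sqrt n)$. The test that rejects when $\sqrt n\,\widehat\gamma S_{\mathbf x}(\widehat{\boldsymbol\beta})>z_\alpha\widehat\sigma$ has rejection probability $\alpha+o(1)$ uniformly over $\mathcal D(\gamma)\times\mathcal B(0)$. Its power is at least $\Phi(h-z_\alpha)-o(1)$ uniformly over $\mathcal D(\gamma)\times\mathcal B(\delta)$.

*Proof.* See Appendix B.2. □

The hypotheses force $\gamma\to0$. The pooled information about $\beta_1^*$ is of order $n$ throughout $\mathcal D(\gamma)$, yet in the worst case only $n\gamma^2$ of it can be used. The rule in part (a) uses the first covariate to cancel the posterior mean of the remaining signal, so that the responses look almost like pure noise.

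**Corollary 3.3.** Let $d\ge n$, $s^*\ge2$ and $s^*\log d=o(\sqrt n)$, and let $\gamma\in(0,1]$ be any sequence. Put

$$
R_n=\min\big\{(\gamma\sqrt n)^{-1},\ \sqrt{s^*\log d/n}\big\}.
$$

Some estimator of $\beta_1^*$ has error $\mathcal O_{\mathbb P}(R_n)$ uniformly over $\mathcal D(\gamma)$ and $\|\boldsymbol\beta^*\|_0\le s^*$. No estimator has error $o_{\mathbb P}(R_n)$ uniformly, even if it is given the rule.

*Proof.* See Appendix B.3. □

This loss is caused by feedback. If the $\boldsymbol\Sigma_i$ are nonrandom, Bernstein's inequality shows that $-\bar{\boldsymbol\Sigma}^{-1}\mathbf e_1$ is feasible in the program of CNL for large $C'$, with bounded objective value. The rate is then $n^{-1/2}$ for every $\gamma$.

## 4 Discussion

The asymptotic normality theorem of CNL extends, with a different calibration, to unknown adaptive sampling rules under the same sparsity condition. What determines the attainable precision is the conditional variation of each covariate vector given the past.

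The results have some limits. The vector $\mathbf x^*$ may not be selected from the sample, and the conditional error variance must be constant. Under adaptive sampling the coverage is unconditional, because the design itself carries information about the errors. When the $\gamma_i$ vary with $i$, we attain the larger information $n^{-1}\sum_i\gamma_i^2$ only if a lower bound on it is known. Heteroscedastic errors, sparse additive models and numerical performance remain to be studied.

# Appendix

## A Proofs for the Adaptively Sampled Linear Model

### A.1 Proof of Lemma 2.4

By (2.6), $v_i^2=\max(u_i^2,1-Q_{i-1})$. Hence $u_i\le|v_i|\le K$, and telescoping gives $\sum_iv_i^2=n+Q_n$.

The pair $(0,0)$ is feasible in (2.5), so $b_iu_i^2\le\tau_i\le K$. If $Q_{i-1}\ge K\sqrt n$, this gives $u_i^2\le1$ and $Q_i\le Q_{i-1}$. Otherwise $Q_i\le K\sqrt n+K^2\le2K\sqrt n$. By induction $Q_i\le2K\sqrt n$ for all $i$, which proves the bounds on $b_i$ and $\sum_iv_i^2$.

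The constraint in (2.5) and $|v_i|\ge u_i$ show that $\mathbf p_i^\top\mathbf g_i=\tau_i\mathbf p_i^\top\mathbf x^*-|v_i||\mathbf p_i^\top\boldsymbol X_i|$ is nonpositive. The rest of the proof uses only the update of $\omega^\pm_{ij}$ and the facts

$$
\mathbf p_i^\top\mathbf g_i\le0,\qquad g_{ij}^2\le2K^2(1+X_{ij}^2),\qquad\|\mathbf p_i\|_1\le1. \tag{A.1}
$$

For every real $t$,

$$
|\psi(t)-t|\le t^2,\qquad \log\{1+\psi(t)\}\ge t-t^2. \tag{A.2}
$$

The first inequality is $(|t|-1/2)_+\le t^2$. The second is standard for $|t|\le1/2$. For $t>1/2$ we have $t-t^2\le1/4<\log(3/2)$, and for $t<-1/2$ we have $t-t^2\le-3/4<\log(1/2)$.

By (A.1) and (A.2),

$$
\frac{\Omega_{i+1}}{\Omega_i}=1+\sum_jp_{ij}\psi(\eta g_{ij})
\le1+\eta\,\mathbf p_i^\top\mathbf g_i+\eta^2\sum_j|p_{ij}|g_{ij}^2
\le1+2\eta^2K^2\Big(1+\sum_j|p_{ij}|X_{ij}^2\Big).
$$

Since $\Omega_1=2d$ and $n\eta^2K^2=\log(2d)$, we obtain $\log\Omega_{n+1}\le(3+2A_n)\log(2d)$. In the other direction, $\psi$ is odd, so for each $j$ and each sign,

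$$
\log\Omega_{n+1}\ge\log\omega^\pm_{n+1,j}\ge\pm\eta\sum_ig_{ij}-\eta^2\sum_ig_{ij}^2
\ge\pm\eta\sum_ig_{ij}-2(1+\widehat\Sigma_{jj})\log(2d).
$$

Combining the two bounds and dividing by $\eta$ gives the bound on $\|\sum_i\mathbf g_i\|_\infty$. Finally, $\mathbf p_i$ is $\mathcal F_{i-1}$-measurable, so $\mathbb E\sum_j|p_{ij}|X_{ij}^2=\mathbb E\sum_j|p_{ij}|(\boldsymbol\Sigma_i)_{jj}\le M^2$. □

### A.2 Proof of Lemma 2.5

Write $\rho=K/(K+\kappa M)$, so that $\rho\le\min(1,K/M)$.

*Step 1: a feasible competitor.* If $\mathbf p_i^\top\mathbf x^*>0$, let $\boldsymbol\theta_i=\mathbf p_i/\mathbf p_i^\top\mathbf x^*$ and $q_i=\boldsymbol\theta_i^\top\boldsymbol\Sigma_i\boldsymbol\theta_i$. These are $\mathcal F_{i-1}$-measurable, and $r_i=|\boldsymbol\theta_i^\top\boldsymbol X_i|$. Because $\boldsymbol\theta_i^\top\mathbf x^*=1$, we have $q_i\ge\gamma_i^2$. Define

$$
U_i=\begin{cases}\min(r_i^2/q_i,\ K/M),&\text{if }\mathbf p_i^\top\mathbf x^*>0\text{ and }q_i>0,\\ \rho,&\text{otherwise.}\end{cases}
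$$

By Assumption 2.3 and Lemma C.3,

$$
0\le U_i\le K/M,\qquad \rho\le\mathbb E(U_i\mid\mathcal F_{i-1})\le1. \tag{A.3}
$$

The pair $(u,\tau)=(U_i^{1/2},\gamma_iU_i)$ lies in $[0,K]^2$, and it satisfies the constraint in (2.5). Indeed, in the first case $\gamma_iU_i\le q_i^{1/2}U_i\le U_i^{1/2}r_i$. In the second case, either $\mathbf p_i^\top\mathbf x^*\le0$ or $\gamma_i=0$. Optimality of $(u_i,\tau_i)$ now gives

$$
\tau_i-b_iu_i^2\ge(\gamma_i-b_i)U_i. \tag{A.4}
$$

*Step 2: the queue.* From (2.6),

$$
Q_i^2\le Q_{i-1}^2+2Q_{i-1}(u_i^2-1)+(u_i^2-1)^2.
$$

Lemma 2.4 gives $\sum_iu_i^2\le3n$, so $\sum_i(u_i^2-1)^2\le3K^2n+n\le4K^2n$. Summing over $i$ and using $Q_n^2\ge0=Q_0^2$ yields

$$
\sum_ib_i(u_i^2-1)\ge-2K^2\sqrt n. \tag{A.5}
$$

*Step 3: concentration.* Put $Z_i=\gamma_iU_i+b_i(1-U_i)$. By (A.4) and (A.5), $\sum_i\tau_i\ge\sum_iZ_i-2K^2\sqrt n$. By (A.3) and $b_i\ge0$, we have $\mathbb E(Z_i\mid\mathcal F_{i-1})\ge\rho\gamma_i$. Moreover, $Z_i$ lies in an $\mathcal F_{i-1}$-measurable interval of length

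$$
|\gamma_i-b_i|K/M\le\max(M,2K)K/M\le2K^2.
$$

Lemma C.2(a) gives $\sum_iZ_i\ge n\rho\bar\gamma-tK^2\sqrt n$ with probability at least $1-e^{-t^2/2}$. Dividing by $n$ proves the lemma. □

### A.3 Proof of Theorem 2.6

Let $\widehat{\boldsymbol\Delta}=\widehat{\boldsymbol\beta}-\boldsymbol\beta^*$. By Hölder's inequality, Lemma 2.4 and Assumption 2.2,

$$
|\xi|\le n^{-1/2}\Big\|\sum_i\mathbf g_i\Big\|_\infty\|\widehat{\boldsymbol\Delta}\|_1=\mathcal O_{\mathbb P}(Ks^*\log d/\sqrt n)=o_{\mathbb P}(1).
$$

Let $\mathcal G_{i-1}=\sigma(\mathcal F_{i-1},\boldsymbol X_i)$ for $i\le n$, and $\mathcal G_n=\mathcal F_n$. Since $v_i$ is $\mathcal G_{i-1}$-measurable, the variables $v_i\varepsilon_i/\sqrt n$ are martingale differences for $(\mathcal G_i)$. The hypotheses imply $K=o(\sqrt n)$. By Lemma 2.4, the conditional variances sum to $\sigma^2\{1+\mathcal O(K/\sqrt n)\}\to\sigma^2$. The conditional fourth moments sum to at most $3\kappa\sigma^4K^2/n\to0$. Lemma C.1 gives $N\rightsquigarrow N(0,\sigma^2)$.

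The variables $\varepsilon_i^2-\sigma^2$ are martingale differences with bounded variance, so $n^{-1}\sum_i\varepsilon_i^2\to\sigma^2$ in probability. By the triangle inequality,

$$
\Big|\widehat\sigma-\Big(\frac1n\sum_i\varepsilon_i^2\Big)^{1/2}\Big|
\le(\widehat{\boldsymbol\Delta}^\top\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\Delta})^{1/2}
\le\max_j\widehat\Sigma_{jj}^{1/2}\,\|\widehat{\boldsymbol\Delta}\|_1=o_{\mathbb P}(1).
$$

Now (2.7) follows from (2.3) and Slutsky's theorem, and (2.8) follows from Lemma 2.5. □

### A.4 Proof of Corollary 2.7

Jensen's inequality gives $(\boldsymbol\Sigma_i)_{jj}\le M^2$. Let $Z_i$ be any of the products $X_{ij}X_{ik}$ or $X_{ij}\varepsilon_i$. By $|ab|\le(a^2+b^2)/2$ and the Cauchy–Schwarz inequality, $\mathbb E\{\exp(|Z_i|/M^2)\mid\mathcal F_{i-1}\}\le2$. Since $\log d=o(n)$, Lemma C.2(b) and a union bound show that, with probability tending to one,

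$$
\|\widehat{\boldsymbol\Sigma}-\bar{\boldsymbol\Sigma}\|_\infty\le\lambda/2,\qquad
\Big\|\frac1n\sum_i\boldsymbol X_i\varepsilon_i\Big\|_\infty\le\lambda/2,\qquad
\lambda_{\min}(\bar{\boldsymbol\Sigma})\ge C_{\min}.
$$

In particular, Assumption 2.2 holds.

Work on this event, and let $\mathcal S$ be the support of $\boldsymbol\beta^*$. Comparing the Lasso objective at $\widehat{\boldsymbol\beta}$ and $\boldsymbol\beta^*$ gives

$$
\widehat{\boldsymbol\Delta}^\top\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\Delta}+\lambda\|\widehat{\boldsymbol\Delta}_{\mathcal S^c}\|_1\le3\lambda\|\widehat{\boldsymbol\Delta}_{\mathcal S}\|_1.
$$

Hence $\|\widehat{\boldsymbol\Delta}\|_1\le4\sqrt{s^*}\|\widehat{\boldsymbol\Delta}\|_2$, and so $\widehat{\boldsymbol\Delta}^\top\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\Delta}\ge(C_{\min}-8s^*\lambda)\|\widehat{\boldsymbol\Delta}\|_2^2$. Since $s^*\lambda\to0$, for large $n$ we get

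$$
\|\widehat{\boldsymbol\Delta}\|_2\le6\lambda\sqrt{s^*}/C_{\min},\qquad \|\widehat{\boldsymbol\Delta}\|_1\le24\lambda s^*/C_{\min}.
$$

Theorem 2.6 now applies. □

### A.5 Proofs of Propositions 2.8 and 2.9

For Proposition 2.8, the modified weights satisfy (A.1), because $\sqrt{\tau_i}\le r_i$ and $\tau_i\le K$. Thus $\xi=o_{\mathbb P}(1)$ as before. We claim that

$$
\mathbb E\{\min(r_i^2,K)\mid\mathcal F_{i-1}\}\ge\frac{K\gamma_i^2}{K+\kappa M^2}.
$$

This is immediate if $\mathbf p_i^\top\mathbf x^*\le0$ or $q_i=0$. Otherwise $\min(r_i^2,K)\ge\gamma_i^2\min(r_i^2/q_i,K/M^2)$, and Lemma C.3 applies.

By Lemma C.2(a) and the choice of $I_0$, we have $\sum_i\min(r_i^2,K)\ge nI_0$ with probability tending to one. On that event $\widehat\gamma=n^{-1}\sum_iv_i^2=I_0$. Lemma C.1 gives $N\rightsquigarrow N(0,\sigma^2I_0)$, and (2.3) gives the result.

For Proposition 2.9, apply Lemmas 2.4 and 2.5 to each residue class, with the filtration restricted to that class. Each subsample Gram matrix has diagonal entries at most $L\max_j\widehat\Sigma_{jj}$. Adding the $L$ bounds gives (2.8), together with

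$$
\sum_iv_i^2=n+\mathcal O(K\sqrt n),\qquad \Big\|\sum_i\mathbf g_i\Big\|_\infty=\mathcal O_{\mathbb P}(K\sqrt{n\log d}).
$$

Each $v_i$ is still a function of $\boldsymbol X_1,\dots,\boldsymbol X_i$, so Appendix A.3 applies unchanged. □

## B Proofs for the Limits of Inference

### B.1 Proof of Proposition 3.1

Let $J=\{2,\dots,k+1\}$ and $H=J\cup\{1\}$. For $i\le n/2$, draw $\boldsymbol X_i\sim N(0,\mathbf I)$. Let $\mathbf a$ be the unit vector supported on $J$ in the direction of $\sum_{i\le n/2}\boldsymbol X_{i,J}Y_i$. For $i>n/2$, draw $\boldsymbol X_i$ from the centered normal law with covariance $\mathbf I+\frac12(\mathbf e_1\mathbf a^\top+\mathbf a\mathbf e_1^\top)$. Then

$$
\bar{\boldsymbol\Sigma}=\mathbf I+\tfrac14(\mathbf e_1\mathbf a^\top+\mathbf a\mathbf e_1^\top),\qquad
\bar{\boldsymbol\Sigma}^{-1}\mathbf e_1=\tfrac{16}{15}\mathbf e_1-\tfrac4{15}\mathbf a.
$$

Apply the standard bound for Gaussian sample covariances to the first half, and conditionally to the second. This gives $\|\widehat{\boldsymbol\Sigma}_{HH}-\bar{\boldsymbol\Sigma}_{HH}\|_2=\mathcal O_{\mathbb P}(\sqrt{k/n})$.

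Let $\mathbf X$ be the design matrix. Let $\widetilde{\mathbf v}$ be the unique minimizer of $\|\mathbf v\|_2$ subject to $\|\mathbf X_H^\top\mathbf v/n-\mathbf e_1\|_\infty\le\lambda'$. It lies in the column span of $\mathbf X_H$, say $\widetilde{\mathbf v}=\mathbf X_H\widetilde{\mathbf w}$. The constraint implies $\|\widehat{\boldsymbol\Sigma}_{HH}\widetilde{\mathbf w}-\mathbf e_1\|_2\le\sqrt{k+1}\,\lambda'\to0$. Therefore

$$
\big\|\widetilde{\mathbf w}-\tfrac{16}{15}\mathbf e_1+\tfrac4{15}\mathbf a\big\|_2=o_{\mathbb P}(1),\qquad
\|\widetilde{\mathbf v}\|_2^2/n=\tfrac{16}{15}+o_{\mathbb P}(1). \tag{B.1}
$$

The columns outside $H$ are standard normal and independent of $\widetilde{\mathbf v}$. Since $C'\ge2$, a union bound gives $\|\mathbf X_{H^c}^\top\widetilde{\mathbf v}/n\|_\infty\le\lambda'$ with probability tending to one. On this event $\widetilde{\mathbf v}$ is also the unique minimizer under all $d$ constraints. Hence $-\mathbf X\widehat{\mathbf w}=\widetilde{\mathbf v}$ and $\sqrt n\,S^{\rm CNL}=\widetilde{\mathbf w}^\top\mathbf T$, where $\mathbf T=\mathbf X_H^\top\boldsymbol\varepsilon/\sqrt n$.

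Each coordinate of $\mathbf T$ has mean $0$ and variance $1$. Thus $T_1=\mathcal O_{\mathbb P}(1)$ and $\|\mathbf T\|_2=\mathcal O_{\mathbb P}(\sqrt k)$. By the choice of $\mathbf a$,

$$
\mathbf a^\top\mathbf T=n^{-1/2}\Big\|\sum_{i\le n/2}\boldsymbol X_{i,J}\varepsilon_i\Big\|_2+\mathcal O_{\mathbb P}(1)=\{1+o_{\mathbb P}(1)\}\sqrt{k/2}.
$$

Together with (B.1), this proves both claims. □

### B.2 Proof of Theorem 3.2

The hypotheses give $n\delta^4\le(s^*\log d)^2/n\to0$.

We begin with part (b). Corollary 2.7 applies along every sequence of rules in $\mathcal D(\gamma)$ and $s^*$-sparse vectors, so its conclusions are uniform. This gives the level. By (2.8) and $K^2\delta\to0$, we have $\sqrt n\,\widehat\gamma\delta\ge h-o_{\mathbb P}(1)$. Combined with (2.7), this gives the power.

We prove part (a) in four steps.

*Step 1: the prior and the rule.* Set

$$
k=\Big\lceil\frac{n\delta^2}{2\log d}\Big\rceil,\qquad a=\frac{\delta}{\sqrt k},\qquad \ell=na^2,\qquad m=\lceil e^{\ell/64}\rceil.
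$$

Then $k\le\lceil s^*/2\rceil\le s^*-1$ and $\min(n\delta^2,\log d)\le\ell\le2\log d$. In particular, $\ell\to\infty$, and $km\le d-1$ for large $n$.

Choose $k$ disjoint blocks of size $m$ among the last $d-1$ coordinates. Let $\boldsymbol\vartheta\in\mathbb R^{d-1}$ equal $a$ at one uniformly chosen position in each block, independently across blocks, and $0$ elsewhere. Then $\|\boldsymbol\vartheta\|_2=\delta$ and $(\delta,\boldsymbol\vartheta)\in\mathcal B(\delta)$.

Write $\boldsymbol X_i=(X_{i1},\boldsymbol W_i)$ and $\widetilde Y_i=Y_i-\delta X_{i1}$. Let $\Pi_i$ be the prior of $\boldsymbol\vartheta$ reweighted by $\exp\{-\frac12\sum_{l<i}(\widetilde Y_l-\boldsymbol W_l^\top\boldsymbol\vartheta)^2\}$ and normalized. Let $\boldsymbol\mu_i$ be the mean of $\boldsymbol\vartheta/\delta$ under $\Pi_i$. It is a function of the past data, and $\|\boldsymbol\mu_i\|_2\le1$.

The *basic rule* draws independent $\boldsymbol W_i\sim N(0,\mathbf I)$ and $\zeta_i\sim N(0,1)$, and sets

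$$
X_{i1}=\gamma\zeta_i-\boldsymbol\mu_i^\top\boldsymbol W_i.
$$

Note that $\zeta_i$ can be recovered from the data. For $\boldsymbol\theta=(c,\mathbf w)$,

$$
\boldsymbol\theta^\top\boldsymbol\Sigma_i\boldsymbol\theta=\gamma^2c^2+\|\mathbf w-c\boldsymbol\mu_i\|_2^2. \tag{B.2}
$$

Thus $\gamma_i=\gamma$ and $\lambda_{\max}(\boldsymbol\Sigma_i)\le3$.

Under the basic rule, let $\mathbb P_0$ be the law of the data for $\boldsymbol\beta=\mathbf 0$, and let $\mathbb P_1$ be the mixture law for $\boldsymbol\beta=(\delta,\boldsymbol\vartheta)$. The rule does not involve the realized $\boldsymbol\vartheta$. Hence, under $\mathbb P_1$, the measure $\Pi_i$ is the posterior given the past data and $\boldsymbol X_i$. Given $\boldsymbol\vartheta$, the pairs $(\boldsymbol W_i,\widetilde Y_i)$ are i.i.d., with $\widetilde Y_i=\boldsymbol W_i^\top\boldsymbol\vartheta+\varepsilon_i$.

*Step 2: reduction to a Gaussian shift.* Let $\mathbb Q$ be the law under which the covariates follow the basic rule and $Y_i$, given the past and $\boldsymbol X_i$, is $N(\delta\gamma\zeta_i,1)$. Under $\mathbb P_1$,

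$$
Y_i=\delta\gamma\zeta_i+D_i+\varepsilon_i,\qquad D_i=\boldsymbol W_i^\top(\boldsymbol\vartheta-\delta\boldsymbol\mu_i),
$$

and $D_i$ has mean zero given the past and $\boldsymbol X_i$. Define $D_i'$ in the same way from a second, conditionally independent draw from $\Pi_i$. A Gaussian integral shows that the $\chi^2$ divergence between the conditional laws of $Y_i$ under $\mathbb P_1$ and $\mathbb Q$ is the conditional mean of $e^{D_iD_i'}-1$.

We have $\mathbb E(D_iD_i')=0$ and $e^y-1-y\le y^2e^{|y|}$. Using $|D_iD_i'|\le(D_i^2+D_i'^2)/2$ and the Cauchy–Schwarz inequality,

$$
\mathbb E(e^{D_iD_i'}-1)\le\mathbb E\big(D_i^4e^{D_i^2}\big)=\mathcal O(\delta^4).
$$

The last bound holds because, given the past and $\boldsymbol\vartheta$, the variable $D_i$ is centered normal with variance at most $4\delta^2$. The chain rule and ${\rm KL}\le\chi^2$ give ${\rm KL}(\mathbb P_1\|\mathbb Q)=\mathcal O(n\delta^4)\to0$. By Pinsker's inequality, ${\rm TV}(\mathbb P_1,\mathbb Q)\to0$.

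Under $\mathbb P_0$, the pairs $(\zeta_i,Y_i)$ are i.i.d. $N(0,\mathbf I_2)$. Therefore

$$
\log\frac{d\mathbb Q}{d\mathbb P_0}=\delta\gamma\sum_i\zeta_iY_i-\frac{\delta^2\gamma^2}2\sum_i\zeta_i^2\rightsquigarrow N(-h^2/2,h^2).
$$

By Le Cam's lemmas (van der Vaart, 1998, Chapter 6), $\mathbb P_0$ and $\mathbb Q$ are mutually contiguous, and the limit under $\mathbb Q$ is $N(h^2/2,h^2)$. The Neyman–Pearson lemma then gives

$$
\limsup_n\mathbb E_{\mathbb P_0}\phi_n\le\alpha\quad\Longrightarrow\quad\limsup_n\mathbb E_{\mathbb P_1}\phi_n\le\Phi(h-z_\alpha). \tag{B.3}
$$

*Step 3: the average covariance is well conditioned.* We work under $\mathbb P_1$. We show that $\boldsymbol\mu_i$ is close to $\mathbf 0$ early in the sample and close to $\boldsymbol\mu^*=\boldsymbol\vartheta/\delta$ later.

First let $i\le n/256$. Fix one block and reveal the values of $\boldsymbol\vartheta$ on all the others. By Jensen's inequality, this can only increase the expected squared norm of the posterior mean on the fixed block. Let $\Lambda_j$ be the likelihood ratio of $(\boldsymbol W_l,\widetilde Y_l)_{l<i}$ for active position $j$, relative to the law $\mathbb P^\circ$ under which the block is zero. The posterior probabilities are $\pi_j=\Lambda_j/\sum_{j'}\Lambda_{j'}$. For $a^2\le1/4$,

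$$
\mathbb E^\circ\Lambda_j^2=(1-2a^2)^{-(i-1)/2}\le e^{2ia^2}.
$$

Since $ka^2=\delta^2$ and the blocks are symmetric,

$$
\mathbb E\|\boldsymbol\mu_i\|_2^2\le\mathbb E\sum_j\pi_j^2\le\mathbb E\max_j\pi_j=\frac1m\mathbb E^\circ\max_j\Lambda_j\le m^{-1/2}e^{ia^2}\le e^{-\ell/256}. \tag{B.4}
$$

Next let $i-1\ge n/4$. In each block, estimate the active position $j_0$ by maximizing $\sum_{l<i}W_{lj}\widetilde Y_l$. For an inactive $j$, the normal variables $W_{lj_0}-W_{lj}$ and $\widetilde Y_l$ have correlation $\varrho=a/\sqrt{2(1+\delta^2)}\ge a/2$.

For $\nu$ independent standard normal pairs $(G_l,G_l')$ with correlation $\varrho$, conditioning on the $G_l$ gives

$$
\mathbb P\Big(\sum_lG_lG_l'\le0\Big)\le\mathbb E\exp\Big\{-\frac{\varrho^2\sum_lG_l^2}{2(1-\varrho^2)}\Big\}=(1-\varrho^2)^{\nu/2}.
$$

A given block is therefore misestimated with probability at most $(m-1)e^{-\ell/32}\le e^{-\ell/64}$. The posterior mean has the smallest mean squared error, so

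$$
\mathbb E\|\boldsymbol\mu_i-\boldsymbol\mu^*\|_2^2\le2e^{-\ell/64}. \tag{B.5}
$$

For unit vectors $\boldsymbol\theta$, the right side of (B.2) is $4$-Lipschitz in $\boldsymbol\mu_i$ on the unit ball. By (B.4) and (B.5), uniformly over unit $\boldsymbol\theta=(c,\mathbf w)$,

$$
\frac1n\sum_{i\le n/2}\boldsymbol\theta^\top\boldsymbol\Sigma_i\boldsymbol\theta
\ge\frac{\|\mathbf w\|_2^2}{256}+\frac{\|\mathbf w-c\boldsymbol\mu^*\|_2^2}4-o_{\mathbb P}(1)\ge\frac1{768}-o_{\mathbb P}(1).
$$

The last step uses $1=c^2+\|\mathbf w\|_2^2\le3\|\mathbf w\|_2^2+2\|\mathbf w-c\boldsymbol\mu^*\|_2^2$. Hence the event

$$
F=\Big\{\lambda_{\min}\Big(\frac1n\sum_{i\le n/2}\boldsymbol\Sigma_i\Big)<10^{-3}\Big\}
$$

satisfies $\mathbb P_1(F)\to0$. By Step 2, $\mathbb Q(F)\to0$ and $\mathbb P_0(F)\to0$ as well.

*Step 4: a rule in $\mathcal D(\gamma)$.* Follow the basic rule for $i\le n/2$. If $F$ occurs, draw all remaining covariates from $N(0,\mathbf I)$. Otherwise continue with the basic rule. The resulting rule satisfies the conditions of $\mathcal D(\gamma)$ for every history.

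Its null and mixture laws differ from $\mathbb P_0$ and $\mathbb P_1$ by at most $\mathbb P_0(F)$ and $\mathbb P_1(F)$ in total variation. So (B.3) holds for this rule too. The smallest power over $\mathcal B(\delta)$ is at most the average power under the prior, which proves (a). □

### B.3 Proof of Corollary 3.3

For the upper bound, suppose first that $R_n=(\gamma\sqrt n)^{-1}$, and use $S_{\mathbf x}(\widehat{\boldsymbol\beta})$ with $K=1$. Since $R_n\to0$, we have $\gamma\sqrt n\to\infty$. Then (2.8) gives $\widehat\gamma\ge\gamma/20$ with probability tending to one, and (2.7) gives the rate. In the other case, use $\widehat\beta_1$ and the $\ell_2$ bound in Corollary 2.7.

For the lower bound, suppose that an estimator $\widehat T$ has error $o_{\mathbb P}(R_n)$ uniformly. Then the test $\mathrm I(\widehat T>R_n/2)$ separates $\mathbf 0$ from $\mathcal B(R_n)$ with both error probabilities tending to zero. Pass to a subsequence along which $\gamma$ and $\sqrt n\,\gamma R_n\in(0,1]$ converge.

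If $\gamma\to0$, then $nR_n^2\to\infty$, and Theorem 3.2(a) with $\delta=R_n$ gives a contradiction. Otherwise $R_n=\mathcal O(n^{-1/2})$. The i.i.d. $N(0,\mathbf I)$ rule belongs to $\mathcal D(\gamma)$, and under it the laws for $\mathbf 0$ and $R_n\mathbf e_1$ have Kullback–Leibler divergence $nR_n^2/2=\mathcal O(1)$. No test separates such laws with vanishing errors, which is again a contradiction. □

## C Supplementary Lemmas

**Lemma C.1** (Martingale central limit theorem; Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). Let $(Z_{ni},\mathcal G_{ni})$ be a martingale difference array. Suppose that, in probability, $\sum_i\mathbb E(Z_{ni}^2\mid\mathcal G_{n,i-1})\to c$ for a constant $c$, and $\sum_i\mathbb E(Z_{ni}^4\mid\mathcal G_{n,i-1})\to0$. Then $\sum_iZ_{ni}\rightsquigarrow N(0,c)$.

**Lemma C.2** (Azuma–Hoeffding and Bernstein inequalities). Let $(Z_i)$ be adapted to $(\mathcal F_i)$, and put $T=\sum_{i\le n}\{Z_i-\mathbb E(Z_i\mid\mathcal F_{i-1})\}$.

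(a) If each $Z_i$ lies in an $\mathcal F_{i-1}$-measurable interval of length at most $B$, then $\mathbb P(T\le-y)\le\exp\{-2y^2/(nB^2)\}$ for $y>0$.

(b) If $\mathbb E(e^{|Z_i|/B}\mid\mathcal F_{i-1})\le2$ for each $i$, then $\mathbb P(|T|\ge nBy)\le2e^{-cny^2}$ for $0\le y\le1$, where $c>0$ is an absolute constant.

**Lemma C.3.** If $\mathbb EU^2=1$ and $\mathbb EU^4\le\kappa$, then $\mathbb E\min(U^2,a)\ge a/(a+\kappa)$ for every $a>0$.

*Proof.* By the Cauchy–Schwarz inequality,

$$
1\le\mathbb E\frac{U^2}{a+U^2}\cdot\mathbb E\{U^2(a+U^2)\}\le(a+\kappa)\,\mathbb E\frac{U^2}{a+U^2}.
$$

Now use $\min(U^2,a)\ge aU^2/(a+U^2)$. □

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* **80** 597–623.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli* **28** 713–743.

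Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** 1–8.

Cai, T., Cai, T. T. and Guo, Z. (2021). Optimal statistical inference for individualized treatment effects in high-dimensional models. *J. R. Stat. Soc. B* **83** 669–719.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45** 615–646.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* **66** 321–352.

Chao, S.-K., Ning, Y. and Liu, H. On high dimensional post-regularization prediction intervals. Manuscript.

Deshpande, Y., Javanmard, A. and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *J. Amer. Statist. Assoc.* **118** 1126–1139.

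Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

Duan, C., Ma, W., Jiang, J. and Xia, D. (2024). Regret minimization and statistical inference in online decision making with high-dimensional covariates. arXiv preprint.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci.* **118**.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15** 2869–2909.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

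Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.* **11** 478–485.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

Lin, L., Khamaru, K. and Wainwright, M. J. (2023a). Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023b). Statistical limits of adaptive linear models: low-dimensional estimation and inference. *Advances in Neural Information Processing Systems* **36**.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* **44** 713–742.

Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

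van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42** 1166–1202.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Voltarelli, L. and Oliveira, R. I. (2026). Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* **76** 217–242.
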